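# The Minimax Constraint Violation of Online Convex Optimization in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with adversarial constraints (COCO) on an arbitrary compact convex set in an arbitrary $d$-dimensional normed space. At the optimal regret for convex losses, the best known bound on the cumulative constraint violation (CCV) is $O(\sqrt T)$ when $d\ge3$. We determine the minimax CCV up to universal constants, for every decision set and every norm, once $T$ exceeds a fixed polynomial in $d$. The answer is a tail quantile of one functional: the total distance by which a martingale is cut off by shrinking convex sets that contain it. The regret budget enters only through the tail level. The upper bound is a black-box reduction that accepts any unconstrained learner.

The characterization has two consequences. First, losses and constraints decouple. For all $d$ and $T$, three times the unconstrained minimax regret is compatible with a CCV within a factor $O(\log^3T)$ of the best CCV attainable with no losses at all. Second, on the unit ball of every normed space, the minimax CCV is this loss-free value times $\log T$, up to a factor $\log^2d$, for horizons between polynomial and doubly exponential in $d$. In Euclidean space we obtain $O(\sqrt d\log^2(2d)\log T)$ violation with dimension-free regret, which is $O(\sqrt T)$ for convex losses and $O(\log T)$ for strongly convex losses.

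## 1 Introduction

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$, and a compact convex set $\mathcal X$ of diameter $D>0$. Distances and Lipschitz constants refer to this norm. In round $t\le T$ of COCO, the learner plays $x_t\in\mathcal X$. It is then shown a convex $G$-Lipschitz loss $f_t$ and a convex $1$-Lipschitz constraint function $g_t$, both defined on $\mathcal X$. Put
$$S_0=\mathcal X,\qquad S_t=\{x\in S_{t-1}:g_t(x)\le0\}.$$

**Assumption (Common Feasibility).** $S_T\neq\emptyset$.

The two performance measures are
$$\mathsf{Regret}_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in S_T}\sum_{t=1}^Tf_t(u),\qquad \mathsf{CCV}_T=\sum_{t=1}^T\big(g_t(x_t)\big)^+ .$$
Let $\mathsf{CCV}^\star_T(\rho)$ be the infimum of the worst-case CCV over all algorithms whose regret never exceeds $\rho$. Sarkar and Sinha [1] ask for the minimax rates jointly in $d$ and $T$.

COCO contains two simpler problems.

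- Without constraints, it is ordinary online convex optimization. We denote its minimax regret by $R_T$.
- Without losses, it is the *pure feasibility* problem. We denote its minimax CCV by $V_T$, and put $V=\sup_TV_T$.

No COCO algorithm can beat $R_T$ or $V_T$. The question is how much is lost by facing both problems at once. We write $a\lesssim b$ when $a\le Cb$ for a universal constant $C$, and $a\asymp b$ when this holds in both directions.

**Key algorithmic ideas.** The learner's unspent regret budget against a comparator $u$ can be tracked by an affine function of $u$. This function starts at $\rho$, must stay nonnegative on $S_t$, and can never exceed $\rho+GDT$. Affine functions are preserved on average along martingales. This suggests looking at martingales in the feasible sets, and at events of probability about $\rho/(GDT)$.

**Definition (Nested martingale).** A *nested martingale* is an adapted sequence $(m_t,K_t)_{t=0}^N$ on a finite filtered probability space, with trivial initial $\sigma$-field, such that:

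- the sets $\mathcal X\supseteq K_0\supseteq\dots\supseteq K_N$ are compact and convex;
- $(m_t)$ is a martingale with $m_t\in K_t$.

Put $\delta_t=\operatorname{dist}(m_{t-1},K_t)$. Step $t$ is a *cut* if $\delta_t>0$. The *cost* is $\Delta=\sum_t\delta_t$. For $\Lambda>0$, define
$$\Gamma(\Lambda)=\sup\big\{c:\ \mathbb P(\Delta\ge c)\ge e^{-\Lambda}\text{ for some nested martingale}\big\}.$$

One may view $m_t$ as the posterior mean of a hidden feasible point. The function $\Gamma$ depends only on $\mathcal X$ and the norm. It involves no learner, no losses and no horizon.

### 1.1 Main Results

**1. The minimax violation.**

**Theorem 1.** *There is a universal constant $C_0$ such that, whenever $3R_T\le\rho\le GDT/(C_0d^2)$,*
$$\mathsf{CCV}_T^\star(\rho)\ \asymp\ \Gamma\Big(\log\frac{GDT}{\rho}\Big).$$

John's theorem and online gradient descent give $R_T\le GD\sqrt{dT}$ in every norm. Hence Theorem 1 covers the budget $\rho=3R_T$ as soon as $T\ge9C_0^2d^5$. The tail level is then of order $\log T$.

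**2. Losses and constraints decouple.** The next result has no restriction on $d$ or $T$.

**Theorem 2.** *For every $\rho\ge3R_T$,*
$$V_T\ \le\ \mathsf{CCV}^\star_T(\rho)\ \lesssim\ V_T\log^3(2T).$$

The upper bounds come from a reduction (Theorem 9) that accepts any unconstrained learner and only adds linear terms to its losses. It therefore also preserves logarithmic regret for strongly convex losses.

**3. A logarithmic law in every norm.**

**Theorem 3.** *For every $\mathcal X$ and every $\Lambda\ge1$,*
$$\Gamma(\Lambda)\lesssim\Lambda\min\{dD,\ V\log^2(2d)\}.$$
*If $\mathcal X$ is the unit ball of the norm and $1\le\Lambda\le e^{d/16}$, then*
$$\Gamma(\Lambda)\gtrsim \Lambda V/\log^2(2d).$$

**Corollary 4.**

*(a) In the Euclidean norm, on any $\mathcal X$, one can achieve $\mathsf{CCV}_T\lesssim D\sqrt d\log^2(2d)\log(2T)$. The accompanying regret is $O(GD\sqrt T)$ for convex losses, and at most $2G^2(1+\log T)/\mu+GD$ for $\mu$-strongly convex losses.*

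*(b) On the Euclidean unit ball, for all $d$, $T$ and $\rho\ge3R_T$, $\mathsf{CCV}^\star_T(\rho)$ equals $\sqrt{\min\{d,T\}}$ up to a factor $O(\log^3(2T))$.*

*(c) Let $\mathcal X$ be the unit ball of $\ell_p^d$, where $1\le p\le\infty$. Let $\rho$ be as in Theorem 1, and suppose $\Lambda=\log(GDT/\rho)\le e^{d/16}$. Then $\mathsf{CCV}^\star_T(\rho)$ equals $d^{\max\{1/2,\,1-1/p\}}\Lambda$ up to a factor $O(\log^2(2d))$. For $p=\infty$, it is $\asymp d\Lambda$.*

| Reference | Geometry | (Regret, CCV), convex loss | (Regret, CCV), strongly convex loss |
|---|---|---|---|
| [2] | Euclidean | $(\sqrt T,\ \sqrt T\log T)$ | $(\log T,\ \sqrt{T\log T})$ |
| [1] | Euclidean | $(\sqrt T,\ C_d\sqrt T)$ | $(\log T,\ C_d\log T)$ |
| [4] | Euclidean, $d=2$ | $(\sqrt T,\ T^{1/3})$ | n/a |
| [6] with [8] | Euclidean | $(\sqrt{dT},\ \sqrt{dT})$ | $(d\log T,\ d\log T)$ |
| **This paper** | Euclidean | $(\sqrt T,\ \sqrt d\log^2d\,\log T)$ | $(\log T,\ \sqrt d\log^2d\,\log T)$ |
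| **This paper** | any set, any norm, $T\gtrsim d^5$ | $(R_T,\ \Gamma(\log T))$, **optimal** | n/a |

*Table 1. Orders of the guarantees, with $G$, $D$ and $\mu$ fixed. The constant $C_d$ depends on the dimension.*

**Organization.** Section 2 reviews earlier work. Section 3 develops the basic properties of nested martingales. Section 4 gives the algorithm and the matching lower bound, and proves Theorem 1. Section 5 compares $\Gamma$ with pure feasibility and proves the remaining results. Section 6 concludes.

## 2 Related work

Long-term constraints in online convex optimization were studied by Mahdavi, Jin and Yang [9]. For adversarial constraints, Sinha and Vaze [2] obtained $O(\sqrt T)$ regret with $O(\sqrt T\log T)$ violation. They also proved an $\Omega(\sqrt T)$ lower bound for $d\ge T$. Vaze and Sinha [3] proposed projecting gradient steps onto $S_t$. This method has violation $O(T^{1/3})$ in the plane [4]. Sarkar and Sinha [1] used self-contracted curves to bound its violation by $O_d(\sqrt T)$ in general, and by $O_d(\log T)$ for strongly convex losses. For convex losses, the method can incur violation $\Omega(T^{(d-1)/(2d)})$ [5].

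For arbitrary no-regret algorithms in fixed dimension, [1] proves a lower bound of order $(\log T)^{(d-1)/(d+1)}/\log\log T$. Their adversary uses the losses to draw the learner to a point, and then cuts that point off. Our adversary uses the same device, with a martingale selecting the points. The polynomial lower bound in [1] assumes a regret guarantee on every interval, which we do not require.

Nested convex body chasing bounds $V$, since the violation is at most the movement of a chaser. Nearly optimal chasers for $\ell_p$ norms are due to Bubeck et al. [7], and optimal ones to Chen, Liang and Wang [8]. Sarkar and Chakrabartty [6] use a chaser as a subroutine for COCO and obtain polynomial dependence on $d$. Their violation remains of order $\sqrt T$ for convex losses. They also raise the question of the joint dependence on dimension, regret and violation.

In unconstrained learning, minimax regret is characterized by martingale quantities [10], and regularizers can be built from extremal martingales [11, 12]. Links between regret inequalities and martingale tails appear in [13]. Theorem 1 is a result of this type for COCO. The way we pass a linear correction to the base learner follows Cutkosky and Orabona [14]. Lemma 6 uses the entropic barrier [15]. Lemma 11 adapts the experts construction of Ben-David, Pál and Shalev-Shwartz [16], in a randomized form akin to the fractional covers of [17].

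## 3 Preliminaries

We use three standard facts.

- **Separation.** If $K$ is compact and convex and $x\notin K$, there is a $1$-Lipschitz affine function $a$ with $a\le0$ on $K$ and $a(x)=\operatorname{dist}(x,K)$.
- **Grünbaum's inequality** [18]. Under a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$.
- **Quotient-of-subspace theorem** [19]. There is a universal constant $C_1$ such that every $d$-dimensional normed space has a quotient of a subspace, of dimension at least $d/2$, that is $C_1$-isomorphic to a Euclidean space.

It suffices to consider deterministic algorithms. As observed in [6], replacing a randomized action by its mean increases neither the expected regret nor the expected CCV on a fixed instance.

The first action is at distance at least $D/2$ from one endpoint of a diameter of $\mathcal X$. Hence
$$R_T\ge GD/2,\qquad V_T\ge D/2.\tag{1}$$

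We view a nested martingale as a finite tree, whose nodes are the atoms of the filtration. Conditioning on a node gives another nested martingale. For $1\le n\le\infty$, consider the nested martingales with at most $n$ cuts on every path. Let $\Gamma_n(\Lambda)$ be defined like $\Gamma(\Lambda)$ over this class, and let $W_n$ be the supremum of $\mathbb E\Delta$ over it. Thus $\Gamma=\Gamma_\infty$.

**Lemma 5 (Restarting).** *Let $\alpha_t\in[0,b]$ be adapted. Suppose that, at every node, the conditional probability that the later terms sum to more than $a$ is at most $q$. Then, for every integer $k\ge1$,*
$$\mathbb P\Big(\sum_t\alpha_t>k(a+b)\Big)\le q^k.$$
*Moreover,*
$$\Gamma_n(\Lambda)\ge D/2,\qquad \Gamma_n(k\Lambda)\le k(\Gamma_n(\Lambda)+D)\le3k\Gamma_n(\Lambda),\qquad \Gamma_n(\Lambda)\le3e\lceil\Lambda\rceil W_n.\tag{2}$$

*Proof.* Reset the running sum whenever it exceeds $a$. At that moment it is at most $a+b$. A total above $k(a+b)$ therefore requires $k$ resets, and each has conditional probability at most $q$.

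Splitting the midpoint of a diameter into its two endpoints, with singleton sets, costs $D/2$ surely. This gives the first bound in (2). For the second, apply the tail bound with $\alpha_t=\delta_t$, $b=D$ and any $a>\Gamma_n(\Lambda)$. The tree is finite, so we may take $q<e^{-\Lambda}$. The third bound follows from the second and from Markov's inequality, which gives $\Gamma_n(1)\le eW_n$. ∎

**Lemma 6 (Few large cuts).** *For every nested martingale and every $\varepsilon>0$,*
$$\mathbb E\,\#\{t:\delta_t>\varepsilon\}\le3d\log(1+D/\varepsilon).$$
*Consequently,*
$$\mathbb E\sum_t\delta_t\mathbf 1\{\delta_t\le\varepsilon\}\le3d\varepsilon\big(1+\log(1+D/\varepsilon)\big),\qquad W_\infty\le6dD.$$

*Proof.* Let $B$ be the unit ball. For $m\in K\subseteq\mathcal X$, define
$$\Phi_K(\theta)=\log\int_{K+\varepsilon B}e^{\langle\theta,y\rangle}dy,\qquad H_K(m)=\inf_\theta\big\{\Phi_K(\theta)-\langle\theta,m\rangle\big\}.$$
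Restricting the integral to $m+\varepsilon B$ and using Jensen's inequality gives $H_K(m)\ge\log\operatorname{vol}(\varepsilon B)$. Taking $\theta=0$ gives $H_K(m)\le\log\operatorname{vol}((D+\varepsilon)B)$. So $H$ takes values in an interval of length $d\log(1+D/\varepsilon)$.

Condition on time $t-1$. The point $m_{t-1}$ is interior to $K_{t-1}+\varepsilon B$, so the infimum defining $H_{K_{t-1}}(m_{t-1})$ is attained at some $\theta$. The density proportional to $e^{\langle\theta,y\rangle}$ on $K_{t-1}+\varepsilon B$ then has mean $m_{t-1}$.

We always have $\Phi_{K_t}(\theta)\le\Phi_{K_{t-1}}(\theta)$. If $\delta_t>\varepsilon$, the convex set $K_t+\varepsilon B$ misses the mean. Grünbaum's inequality then shows that $\Phi$ drops by at least $-\log(1-1/e)>1/3$. Writing $\mathbb E_{t-1}$ and $\mathbb P_{t-1}$ for conditioning on time $t-1$, the martingale property gives
$$\mathbb E_{t-1}H_{K_t}(m_t)\le\mathbb E_{t-1}\big[\Phi_{K_t}(\theta)-\langle\theta,m_t\rangle\big]\le H_{K_{t-1}}(m_{t-1})-\tfrac13\mathbb P_{t-1}(\delta_t>\varepsilon).$$
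Summing over $t$ proves the first claim.

For the second claim, integrate the first over thresholds in $(0,\varepsilon)$ and use
$$\int_0^\varepsilon\log(1+D/\sigma)\,d\sigma\le\varepsilon\big(1+\log(1+D/\varepsilon)\big).$$
Taking $\varepsilon=D$ bounds $W_\infty$. ∎

In particular, $\Gamma$ is finite.

**Lemma 7 (Truncation).** *For every $\Lambda\ge1$ there is an integer $n\lesssim d\Lambda\log(2d\Lambda)$, depending only on $d$ and $\Lambda$, such that $\Gamma(\Lambda)\le8\Gamma_n(\Lambda)$.*

*Proof.* Put
$$\varepsilon=\frac{D}{(100d\Lambda)^2},\qquad \ell=1+\log(1+D/\varepsilon),\qquad k=\lceil\Lambda\rceil+2\le4\Lambda,\qquad n=\lceil40d\Lambda\ell\rceil.$$
Call a cut *large* if $\delta_t>\varepsilon$. Apply Lemma 6 and Markov's inequality at every node, and then Lemma 5 with $q=1/e$. Outside an event of probability $2e^{-k}$, both of the following hold:

- there are at most $k(9d\ell+1)\le n$ large cuts;
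- the other cuts cost at most $k(9d\ell+1)\varepsilon\le D$ in total.

Now keep the points $m_t$, but update the set only at the first $n$ large cuts. This is a nested martingale with at most $n$ cuts, and the retained cuts have unchanged costs. If the original cost is at least $c$ with probability at least $e^{-\Lambda}$, then the new cost is at least $c-D$ with probability at least $e^{-\Lambda}-2e^{-k}\ge e^{-2\Lambda}$. By (2),
$$\Gamma(\Lambda)\le\Gamma_n(2\Lambda)+D\le2\Gamma_n(\Lambda)+3D\le8\Gamma_n(\Lambda).\qquad∎$$

## 4 COCO via Martingale Regularization

Fix a regret allowance $\rho>0$, a level $\Lambda>\log(1+GDT/\rho)$ and a target $c>\Gamma_T(\Lambda)$. Choose $\kappa>0$ with $c-\kappa>\Gamma_T(\Lambda)$, and put
$$\lambda=\rho e^\Lambda,\qquad \chi(z)=\min\{1,(1+z/\kappa)^+\}.$$

Let $S\subseteq\mathcal X$ be nonempty, compact and convex, let $n\ge0$ be an integer, and let $b\in\mathbb R$. For $x\in S$, consider
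$$\sup\ \mathbb E\,\chi(\Delta-b),$$
where the supremum is over nested martingales that start at $(x,S)$ and have at most $n$ cuts on every path. Define $\Omega(S,n,b;\cdot)$ to be the upper semicontinuous envelope of this function on $S$. It is a smoothed version of the largest probability of overspending a violation budget $b$.

### 4.1 The Regularizer

**Lemma 8 (Splitting inequality).** *The function $\Omega$ is concave in $x$ and $(1/\kappa)$-Lipschitz in $b$. It satisfies*
$$\chi(-b)\le\Omega(S,n,b;x)\le1,\qquad\Omega(\mathcal X,T,c;x)\le e^{-\Lambda}.$$
*Moreover, let $n\ge1$, $S'\subseteq S$, $x\in S$, $y\in S'$ and $z=(1-\tau)x+\tau y$ with $0<\tau<1$. Then*
$$\Omega(S,n,b;z)\ \ge\ (1-\tau)\,\Omega(S,n,b;x)+\tau\,\Omega\big(S',n-1,b-\operatorname{dist}(z,S');y\big).\tag{3}$$

*Proof.* We first argue without the envelope. The Lipschitz bound is inherited from $\chi$. The constant martingale gives the lower bound $\chi(-b)$. The bound $e^{-\Lambda}$ holds because $\chi(\Delta-c)\le\mathbf 1\{\Delta\ge c-\kappa\}$.

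A step that splits a point of $S$ into other points of $S$, while keeping the set $S$, is not a cut. This gives concavity.

For (3), start at $(z,S)$. Move to $(x,S)$ with probability $1-\tau$, and to $(y,S')$ with probability $\tau$. The first branch has no cut. The second uses at most one cut, of cost $\operatorname{dist}(z,S')$. Continue in each branch with a nearly optimal martingale.

All these properties pass to the envelope. For (3), take sequences converging to $x$ and $y$ that realize the envelopes, and use the Lipschitz bound in $b$. ∎

### 4.2 Regret and CCV bounds

The algorithm runs an arbitrary unconstrained learner $\mathcal A$ on $\mathcal X$. It keeps an affine function $s_t$, which records the unspent allowance against each comparator, and a violation budget $b_t$. Write $\Omega_t=\Omega(S_t,T-t,b_t;\cdot)$.

**Algorithm 1 (Martingale regularization).** Set $s_0\equiv\rho$ and $b_0=c$. For $t=1,\dots,T$:

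1. Receive $y_t\in\mathcal X$ from $\mathcal A$, and play
$$x_t\in\arg\min_{x\in S_{t-1}}\big\{G\|x-y_t\|+s_{t-1}(x)-\lambda\Omega_{t-1}(x)\big\}.$$
2. Choose a subgradient $p_t$ of $G\|\cdot-y_t\|$ at $x_t$ such that $x_t$ also minimizes $\langle p_t,\cdot\rangle+s_{t-1}-\lambda\Omega_{t-1}$ over $S_{t-1}$.
3. Observe $f_t$ and $g_t$. Give $\mathcal A$ the loss $\tilde f_t=f_t-\langle p_t,\cdot\rangle$.
4. Set $s_t(u)=s_{t-1}(u)+\langle p_t,u-x_t\rangle$ and $b_t=b_{t-1}-\operatorname{dist}(x_t,S_t)$.

The objective in Step 1 is convex and lower semicontinuous on a compact set, so a minimizer exists. The vector $p_t$ exists by the subdifferential sum rule, because the norm term is finite everywhere. It satisfies
$$\|p_t\|_*\le G,\qquad \langle p_t,x_t-y_t\rangle=G\|x_t-y_t\|.\tag{4}$$
Thus $\tilde f_t$ is convex and $2G$-Lipschitz, with the same curvature as $f_t$.

**Theorem 9 (Black-box reduction).** *Algorithm 1 satisfies $\mathsf{CCV}_T<c$. For every $u\in S_T$, it also satisfies*
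$$\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)\le\sum_{t=1}^T\big(\tilde f_t(y_t)-\tilde f_t(u)\big)+\rho .$$

**Proof outline.** We show that the unspent allowance always dominates $\lambda\Omega_t$. Since $\Omega_t\ge0$, this controls the regret. An exhausted violation budget would force $\Omega_T=1$, and the allowance can never grow as large as $\lambda$.

*Proof.* We prove by induction that
$$s_t\ge\lambda\Omega_t\quad\text{on }S_t.\tag{5}$$
For $t=0$, this follows from Lemma 8 and the choice of $\lambda$.

For the induction step, put $h=s_t-\lambda\Omega_{t-1}$. By Step 2, $x_t$ minimizes $h$ over $S_{t-1}$. Since $s_t(x_t)=s_{t-1}(x_t)$, the induction hypothesis gives $h(x_t)\ge0$.

Fix $y\in S_t$ and put $z=(1-\tau)x_t+\tau y$. Because $s_t$ is affine, (3) yields
$$h(x_t)\le h(z)\le(1-\tau)h(x_t)+\tau\Big[s_t(y)-\lambda\,\Omega\big(S_t,T-t,b_{t-1}-\operatorname{dist}(z,S_t);y\big)\Big].$$
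The bracket is therefore at least $h(x_t)\ge0$. Letting $\tau\downarrow0$ proves (5).

Now fix $u\in S_T$. By (4), $f_t(x_t)\le f_t(y_t)+\langle p_t,x_t-y_t\rangle$. Hence
$$f_t(x_t)-f_t(u)\le\tilde f_t(y_t)-\tilde f_t(u)+\langle p_t,x_t-u\rangle .$$
The last terms sum to $\rho-s_T(u)$, which is at most $\rho$ by (5). This proves the regret bound.

Finally,
$$\lambda\chi(-b_T)\le\lambda\Omega_T(u)\le s_T(u)\le\rho+GDT<\lambda .$$
Thus $\chi(-b_T)<1$, which means $b_T>0$. Since $g_t$ is $1$-Lipschitz and nonpositive on $S_t$,
$$\mathsf{CCV}_T\le\sum_t\operatorname{dist}(x_t,S_t)=c-b_T<c.\qquad∎$$

We record two consequences. Taking $G=0$ gives
$$V_T\le\Gamma_T(\Lambda)\qquad\text{for every }\Lambda>0.\tag{6}$$
Next, suppose $\rho\ge3R_T$. Choose $\mathcal A$ with regret at most $2.5R_T\le5\rho/6$ on $2G$-Lipschitz losses, and run Algorithm 1 with allowance $\rho/6$. This gives
$$\mathsf{CCV}^\star_T(\rho)\le\Gamma_T(\Lambda)\qquad\text{for every }\Lambda>\log(1+6GDT/\rho).\tag{7}$$

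### 4.3 Lower bounds for COCO

**Theorem 10 (CCV lower bound).** *Let $\rho,\Lambda,\eta>0$ and $n\ge1$ satisfy*
$$T\ge n+\frac{2\rho e^\Lambda}{G\eta}.$$
*Then $\mathsf{CCV}^\star_T(\rho)\ge\Gamma_n(\Lambda)-n\eta$. Linear losses and affine constraints suffice.*

*Proof.* Fix a deterministic algorithm with regret at most $\rho$. Fix also a nested martingale with at most $n$ cuts on every path and $\mathbb P(\Delta\ge c)\ge e^{-\Lambda}$. At a node $v$, write $m_v$ and $K_v$ for the point and the set, and put $\pi_v=\mathbb P(\Delta\ge c\mid v)$.

The adversary walks down the tree. It keeps the current node $v$ and the affine function
$$s(u)=\rho+\sum_{\text{past rounds }t}\big(f_t(u)-f_t(x_t)\big).$$
Every revealed constraint will hold on $K_v$. It follows that $s\ge0$ on $K_v$. Otherwise the adversary could fill the remaining rounds with zero losses and constraints, and the regret would exceed $\rho$.

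Put $\lambda=2\rho e^\Lambda$ and
$$\Xi=s(m_v)-\lambda\pi_v .$$
At the root, $\Xi\le-\rho$. At all times, $\Xi\ge-\lambda$.

Suppose $v$ is not a leaf. Both $m_v$ and $\pi_v$ are averages over the children of $v$, with the same weights. Hence some child $w$ satisfies $s(m_w)-\lambda\pi_w\le\Xi$. If $m_v\in K_w$, the adversary moves to $w$ without using a round. Otherwise it uses a round and inspects the action $x_t$.

- **Near round: $\|x_t-m_v\|\le\eta$.** Take $f_t=0$. Let $g_t$ be the separating function for $m_v$ and $K_w$. The violation is at least $\operatorname{dist}(m_v,K_w)-\eta$. Move to $w$.
- **Far round: $\|x_t-m_v\|>\eta$.** Take $g_t=0$. Let $f_t$ be linear and $G$-Lipschitz, with $f_t(x_t)-f_t(m_v)=G\|x_t-m_v\|$. Stay at $v$ and select a child afresh. The value $\Xi$ drops by more than $G\eta$.

Thus $\Xi$ never increases. There are at most $n$ near rounds and fewer than $\lambda/(G\eta)$ far rounds. The walk therefore reaches a leaf within $T$ rounds. The remaining rounds receive zero losses and constraints.

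At that leaf, $\lambda\pi_v=s(m_v)-\Xi\ge\rho>0$. Since $\pi_v\in\{0,1\}$ at a leaf, the path has cost at least $c$. Each of its cuts was made in a near round, so $\mathsf{CCV}_T\ge c-n\eta$. Taking the supremum over $c$ completes the proof. ∎

**Proof of Theorem 1.** Put $L=GDT/\rho$ and $\Lambda=\log L$. By hypothesis and (1), $C_0d^2\le L\le T$. We take $C_0\ge e^4$. By (7) and (2),
$$\mathsf{CCV}_T^\star(\rho)\le\Gamma(2\Lambda)\le6\Gamma(\Lambda).$$

For the converse, take $n$ from Lemma 7 at level $\Lambda/4$, and put $\eta=D/(4n)$. Then
$$n\lesssim d\log^2L\le\sqrt{L/C_0}\,\log^2L.$$
For a large enough universal $C_0$, this gives $n\le L^{3/4}/16$. Consequently,
$$n+\frac{2\rho e^{\Lambda/4}}{G\eta}=n+\frac{8nT}{L^{3/4}}\le T.$$
Theorem 10, Lemma 7 and (2) now give
$$\mathsf{CCV}^\star_T(\rho)\ge\Gamma_n(\Lambda/4)-\frac D4\ge\frac{\Gamma_n(\Lambda/4)}2\ge\frac{\Gamma(\Lambda/4)}{16}\ge\frac{\Gamma(\Lambda)}{192}.\qquad∎$$

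## 5 Comparison with the Pure Feasibility Problem

### 5.1 Upper bounds

The next lemma says that playing the posterior mean is never much worse than an optimal feasibility algorithm.

**Lemma 11.** *For every finite $n\ge1$, $W_n\lesssim V_n\log^2(2n)$.*

**Proof outline.** We express the expected cost through independent "ghost" copies of the cuts. The final point of the martingale satisfies every real cut. A feasibility algorithm can predict, with few mistakes, which cuts this point violates. It follows that the point cannot violate many ghosts.

*Proof.* Fix a nested martingale with at most $n$ cuts on every path, and put $U=m_N$. Attach to each cut its separating function $a_t$, and put $a_t=0$ at all other steps. Then $a_t(m_{t-1})=\delta_t$ and $a_t(U)\le0$.

Generate each step as follows. Draw two children independently from the conditional law. Then toss a fair coin to decide which one is followed. Call the function of the followed child *real*, and the function $a'_t$ of the other child the *ghost*.

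Given the past, $a_t'$ has the law of $a_t$ and is independent of $U$. Since it is affine,
$$\mathbb E\,a'_t(U)=\mathbb E\,a_t'(m_{t-1})=\mathbb E\,\delta_t.$$
Also $a'_t\le D$ on $\mathcal X$. Writing $N_\sigma=\#\{t:a'_t(U)>\sigma\}$, we obtain
$$\mathbb E\Delta\le\int_0^D\mathbb EN_\sigma\,d\sigma.\tag{8}$$
The expected number of nonzero ghosts is at most $n$. Hence the range $\sigma\le\sigma_0:=4V_n/n$ contributes at most $4V_n$.

Fix $\sigma_0<\sigma\le D$ and put $M=4V_n/\sigma$. Then $2\le M<n$ by (1). Let $\mathcal B$ be a feasibility algorithm with CCV at most $2V_n$ over $n$ rounds. On inconsistent or longer inputs, let it act arbitrarily.

We define a randomized *guesser* that runs a copy of $\mathcal B$. At each step it labels the two drawn functions, in the order drawn, before the fair coin is tossed. The zero function receives label $0$. A nonzero function $a$ is handled as follows.

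- The default label is $1$ if $a>\sigma/2$ at the current point of $\mathcal B$, and $0$ otherwise.
- Independently, with probability $q=1/(2n)$, the guesser reverses the default.
- After a reversal, it gives $\mathcal B$ the constraint $a\le0$ if the new label is $0$, and $\sigma-a\le0$ if the new label is $1$.

Let $Z$ be the average, over the guesser's own randomness, of
$$2^{\#\{\text{ghosts labelled }1\}}\cdot\mathbf 1\{\text{no real function is labelled }1\}.$$
Given the two labels, the fair coin multiplies this quantity by a factor of mean at most one. Therefore $\mathbb EZ\le1$.

Now fix the outcome of all draws and fair coins. Consider the run of the guesser that reverses exactly in the following two cases:

- the default is $1$ and $a(U)\le0$;
- the default is $0$ and $a(U)>\sigma$.

Every constraint given to $\mathcal B$ in this run holds at $U$, and $\mathcal B$ violates it by at least $\sigma/2$. Since $M<n$, the guarantee of $\mathcal B$ allows at most $M$ reversals. The run labels every real function $0$, and at least $N_\sigma$ ghosts $1$. If $N'$ is the number of nonzero functions drawn, it follows that
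$$Z\ge2^{N_\sigma}q^M(1-q)^{N'}.$$

We have $\mathbb EN'\le2n$, and Jensen's inequality gives $\mathbb E\log Z\le0$. Hence
$$(\log2)\,\mathbb EN_\sigma\le M\log(2n)+2,\qquad\text{so}\qquad \mathbb EN_\sigma\lesssim\frac{V_n\log(2n)}\sigma .$$
Insert this into (8) and use $D/\sigma_0\le n$. ∎

**Proof of Theorem 2.** The lower bound follows by taking zero losses. For the upper bound, (1) gives $\rho\ge GD$, so (7) applies with $\Lambda=\log(6T+2)$. By (2) and Lemma 11,
$$\mathsf{CCV}^\star_T(\rho)\lesssim W_T\log(2T)\lesssim V_T\log^3(2T).\qquad∎$$

**Proof of the upper bound in Theorem 3.** The bound $\Gamma(\Lambda)\lesssim\Lambda dD$ follows from (2) and Lemma 6. For the other bound, take $n\lesssim d\log(2d)$ from Lemma 7 at level $1$. Then
$$\Gamma(\Lambda)\lesssim\Lambda\Gamma(1)\lesssim\Lambda\Gamma_n(1)\lesssim\Lambda W_n\lesssim\Lambda V\log^2(2d).\qquad∎$$

### 5.2 Lower bounds

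To obtain the factor $\Lambda$, we run many feasibility instances in succession, placed so that the cuts of one do not affect the next.

**Lemma 12 (Stacking).** *Let $P_1,\dots,P_{J+1}\subseteq\mathcal X$ be nonempty compact convex sets, and let $0<\kappa\le1$ and $\eta\ge0$. Suppose that for each $j\le J$:*

1. *there are a linear functional $\phi_j$ of norm at most $1$ and a number $b_j$ such that $b_j-\eta\le\phi_j\le b_j$ on $P_j$, and $\phi_j\le b_j-\kappa D$ on $P_i$ for all $i>j$;*
2. *$P_j$ carries a nested martingale with at most $n$ cuts on every path, whose cost is at least $c$ with probability at least $1/e$.*

*Then, for every $0<\beta<1$,*
$$\Gamma\big(J\log(e/\beta)\big)\ge J\Big[\frac\kappa2(c+D)-(n+1)(\eta+\beta D)\Big].$$

*Proof.* Write $(m^j_t,K^j_t)$ for the martingale in $P_j$. Enlarging its initial set, we may assume $K_0^j=P_j$. Put $C_j=\operatorname{conv}(P_j\cup\dots\cup P_{J+1})$. Pick $z_{J+1}\in P_{J+1}$, and define backwards $z_j=(1-\beta)m^j_0+\beta z_{j+1}$.

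Phase $j$ starts at $(z_j,C_j)$ and follows
$$\Big((1-\beta)m_t^j+\beta z_{j+1},\ \operatorname{conv}(K_t^j\cup C_{j+1})\Big).$$
At the end of the phase, with probability $1-\beta$, the process moves to the final point of $m^j$ and stays there. With probability $\beta$, it moves to $(z_{j+1},C_{j+1})$ and starts the next phase, if there is one. This is a nested martingale.

Consider a cut of $m^j$ with cost $\delta$ and separating function $a$. Since $a\le D$ on $\mathcal X$, the affine function
$$a+(\phi_j-b_j)/\kappa$$
is nonpositive on both $K_t^j$ and $C_{j+1}$. It is $(2/\kappa)$-Lipschitz, and its value at $m^j_{t-1}$ is at least $\delta-\eta/\kappa$. The new process is within $\beta D$ of $m_{t-1}^j$. Hence the corresponding step costs at least $\kappa\delta/2-\eta-\beta D$.

Similarly, the functional $\phi_j$ shows that the move to $(z_{j+1},C_{j+1})$ costs at least $\kappa D-\eta-\beta D$.

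With probability at least $(\beta/e)^J$, every $m^j$ has cost at least $c$ and every phase ends with this move. Adding the costs proves the claim. ∎

Condition 1 of Lemma 12 requires thin sets. The next lemma provides thin sets that retain most of the feasibility value. We indicate the decision set by an argument or a superscript.

**Lemma 13 (Slicing).** *If $\mathcal X$ is the union of nonempty compact convex sets $Q_1,\dots,Q_k$, then*
$$V_T(\mathcal X)\le(1+\log k)\Big(\max_iV_T(Q_i)+D\Big).$$

*Proof.* Run a nearly optimal feasibility algorithm on each $Q_i$. Discard it once $Q_i\cap S_t=\emptyset$, and play the average of the remaining actions. Some algorithm always remains, by common feasibility.

Up to an arbitrarily small error, algorithm $i$ incurs at most $V_T(Q_i)$ before the round in which it is discarded, and at most $D$ in that round. Number the algorithms from longest-lived to shortest-lived. Algorithm $i$ then always has weight at most $1/i$. Convexity of $g_t^+$ finishes the proof. ∎

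**Proof of the lower bound in Theorem 3.** Here $\mathcal X$ is the unit ball, so $D=2$.

*Step 1: separated points.* In a Euclidean space of dimension $k\ge d/2$, take a maximal family of unit vectors $w_j$ with pairwise inner products at most $1/2$. A cap of angular radius $\pi/3$ has normalized measure at most $e^{-k/8}$. Hence the family has at least $e^{d/16}$ members.

By the quotient-of-subspace theorem, some subspace $E$ admits a linear map $A$ of norm at most $1$ onto such a Euclidean space, with $A(\mathcal X\cap E)$ containing the ball of radius $1/C_1$. Choose $u_j\in\mathcal X\cap E$ with $Au_j=w_j/C_1$. By the Hahn–Banach theorem, extend $\langle w_j,A\,\cdot\rangle$ to a functional $\phi_j$ of norm at most $1$. With $\gamma=1/(2C_1)$, we have
$$\phi_j(u_j-u_i)\ge\gamma\qquad(i\ne j).$$

*Step 2: thin pieces.* Take $n\lesssim d\log(2d)$ from Lemma 7 at level $1$. Put
$$\kappa=\gamma/8,\qquad N=\lceil8(n+1)/\kappa\rceil,$$
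so that $\log N\asymp\log(2d)$. Choose a horizon $T'$ with $V_{T'}\ge V/2$.

Divide $\mathcal X$ into at most $N$ slabs, on each of which $\phi_j$ varies by at most $2/N$. By Lemma 13, one slab $Q_j$ satisfies
$$V_{T'}(Q_j)+2\gtrsim V/\log N.$$
Applying (6) and Lemma 7 to $Q_j$ gives $\Gamma_n^{Q_j}(1)\ge V_{T'}(Q_j)/8$. This is trivial if $Q_j$ is a single point.

Set $P_j=u_j/2+\kappa Q_j\subseteq\mathcal X$. By scaling, condition 2 of Lemma 12 holds for all these sets with a common $c\ge0$ satisfying $c+D\gtrsim V/\log N$.

Let $b_j=\max_{P_j}\phi_j$. On $P_i$ with $i\ne j$,
$$\phi_j\le b_j-\gamma/2+2\kappa=b_j-\kappa D.$$
So condition 1 holds with $\eta=2/N$.

*Step 3: stacking.* Put $\beta=1/N$ and $J=\lfloor\Lambda/\log(eN)\rfloor$. If $J=0$, then (6) gives $\Gamma(\Lambda)\ge V\ge\Lambda V/\log(eN)$, which suffices.

Otherwise $J+1\le\Lambda\le e^{d/16}$, so Step 1 supplies enough points. Also
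$$(n+1)(\eta+\beta D)=\frac{4(n+1)}N\le\frac{\kappa D}4.$$
Lemma 12 therefore gives
$$\Gamma(\Lambda)\ge\frac{J\kappa(c+D)}4\gtrsim\frac{\Lambda V}{\log^2(2d)}.\qquad∎$$

### 5.3 An Application: Euclidean and $\ell_p$ Geometries

**Proof of Corollary 4.** By [8, Theorem 1.1], nested convex body chasing in $\ell_p^d$ has a deterministic algorithm with competitive ratio $O(d^{\max\{1/2,1-1/p\}})$. Start it in $\mathcal X$, give it the sets $S_t$, and play its previous position. The violation is at most its movement, and the offline movement is at most $D$. Hence
$$V\lesssim Dd^{\max\{1/2,\,1-1/p\}}.\tag{9}$$

For (a), apply Theorem 9 with $\rho=GD$ and $\Lambda=\log(T+2)$. Let $\mathcal A$ be online gradient descent, tuned for convex or strongly convex $2G$-Lipschitz losses [20]. Theorem 3 and (9) bound the violation.

For lower bounds on $V_T$, suppose that $\psi_1,\dots,\psi_k$ have norm at most $1$, and that every vector in $\{\pm r\}^k$ equals $(\psi_i(u))_{i\le k}$ for some $u\in\mathcal X$. In round $i$, the adversary can impose either $\psi_i\ge r$ or $\psi_i\le-r$. One of these is violated by at least $r$. Hence $V_k\ge kr$. We use this observation in two ways on the unit ball of $\ell_p^d$.

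- For $p\ge2$, take $k\le d$ coordinate functionals and $r=k^{-1/p}$.
- For $p<2$, let $k$ be the largest power of two with $k\le d$, and let $h_i$ be the rows of a $k\times k$ Hadamard matrix. Take $\psi_i=k^{1/p-1}\langle h_i,\cdot\rangle$, $u=k^{-1/2-1/p}\sum_i\pm h_i$ and $r=k^{-1/2}$.

Thus (9) is tight on these balls. In the Euclidean norm, gradient descent on $g_t^+$ also gives $V_T\lesssim D\sqrt T$. So $V_T\asymp\sqrt{\min\{d,T\}}$ on the Euclidean ball, and (b) follows from Theorem 2. The first claim in (c) follows from Theorems 1 and 3.

It remains to treat the cube, where the hypotheses force $d\ge2$. Theorem 3 gives $\Gamma(\Lambda)\lesssim d\Lambda$. For the converse, put $k=\lceil d/2\rceil$ and $n=d-k$. By Hoeffding's inequality, a maximal family of vectors $w_j\in\{\pm1\}^k$ with pairwise inner products at most $k/2$ has at least $e^{d/16}$ members. Take
$$P_j=\{w_j\}\times[-1,1]^n,\qquad \phi_j(x)=\frac1k\sum_{i\le k}w_j(i)\,x(i).$$
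Revealing the last $n$ coordinates one at a time, as independent signs, is a nested martingale in $P_j$ with $n$ cuts and cost $n$.

Apply Lemma 12 with $\kappa=1/4$, $\eta=0$, $\beta=1/32$ and $J=\lfloor\Lambda/\log(32e)\rfloor$. It gives $\Gamma(\Lambda)\ge J(n+2)/16$ when $J\ge1$. When $J=0$, use $\Gamma(\Lambda)\ge V\ge d$. In both cases $\Gamma(\Lambda)\gtrsim d\Lambda$, and Theorem 1 applies. ∎

## 6 Conclusion and an Open Problem

For horizons at least polynomial in the dimension, the minimax violation of COCO is a tail quantile of the cost of nested martingales, on every convex set and in every norm. For every horizon, it is within a polylogarithmic factor of the value of the pure feasibility problem.

These results have three limitations. Algorithm 1 needs the horizon, and we make no claim that its regularizer can be evaluated efficiently. For strongly convex losses, we prove the upper bounds but not the matching lower bound of Theorem 1. Finally, when $GDT/\rho<C_0d^2$, our general bounds match only up to logarithmic factors.

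The logarithms in Lemma 11 account for all but one of those in Theorem 2. We leave open whether $W_n\lesssim V_n$ holds for every convex set and every norm. A positive answer would give $V_T\le\mathsf{CCV}^\star_T(3R_T)\lesssim V_T\log(2T)$, which the cube shows to be best possible.
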